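# Stability of the approximate augmented Lagrangian system without second-order conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first-order differential system of the approximate augmented Lagrangian, with a smoothing parameter that decays exponentially. Two assumptions are made at a KKT pair. One is an error bound for the faces of the feasible set, which holds under constant rank and for all affine constraints. The other is the Kurdyka–Łojasiewicz inequality, which holds for analytic or semialgebraic data. When the penalty parameter and the multiplier rate satisfy an explicit inequality, we prove that the pair is Lyapunov stable if and only if its primal part is a local minimizer. It is asymptotically stable if and only if the minimizer is strict and the multiplier is unique. Linear independence, strict complementarity and second-order sufficiency are not required. We obtain convergence rates and the same conclusions for the Euler scheme with small steps.

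## 1. Introduction

Consider the nonlinear program

$$\min f(x)\quad\text{s.t. } G(x)\in K=\{0_q\}\times\mathbb R_-^{p-q},\tag{1}$$

where $f$ and $G=(g_1,\dots,g_p)$ are $C^2$ on $\mathbb R^n$. Its augmented Lagrangian [18] is in general only once differentiable. Huang, Teo and Yang [12] introduced a smooth approximation, which for (1) reads

$$L_\varepsilon(x,\lambda,\tau)=f(x)+\frac1{2\tau}\Big[\sum_{i\le q}u_i^2+\frac14\sum_{i>q}\Big(u_i+\sqrt{u_i^2+\varepsilon^2}\Big)^2-|\lambda|^2\Big],\qquad u=\lambda+\tau G(x).\tag{2}$$

Following the approach of Arrow, Hurwicz and Uzawa [4], Jin and Huang [13] let $x$ descend and $\lambda$ ascend along the gradient of $L_\varepsilon$. Their Theorem 2.3 asserts asymptotic stability at a KKT pair for large $\tau$ and small $\varepsilon$, and their Theorem 2.4 treats the Euler scheme. Both assume the Jacobian uniqueness conditions: linear independence of the active gradients, strict complementarity and second-order sufficiency.

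If $\varepsilon>0$ and there is an inequality constraint, a KKT pair is not an equilibrium (Section 2.1). These statements must therefore be read in the limit $\varepsilon\to0$. We make $\varepsilon$ a variable, as in smoothing Newton methods [16], and give the multiplier a rate $\kappa>0$:

$$\dot x=-\nabla_xL_\varepsilon,\qquad \dot\lambda=\kappa\tau\nabla_\lambda L_\varepsilon,\qquad \dot\varepsilon=-\gamma\varepsilon .\tag{3}$$

The system of [13] is the case $\kappa=1/\tau$, $\gamma=0$. We take $\gamma>0$ except in Corollary 2.8. The choice $\varepsilon(0)=0$ gives the usual augmented primal–dual flow.

For convex problems this flow is well understood [15, 19]. For nonconvex problems, the local results for it and its relatives rest on second-order sufficiency or related regularity assumptions [8, 17, 20]. The method of multipliers converges locally without a constraint qualification, but under second-order sufficiency [11]. Degenerate minimizers are covered in two other settings. Absil and Kurdyka [1] proved that the stable equilibria of an unconstrained analytic gradient flow are exactly the local minimizers. Allibhoy and Cortés [2] proved stability of possibly nonisolated minimizers for the safe gradient flow, whose vector field is defined by a quadratic program.

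In this paper we extend the characterization of Absil and Kurdyka to system (3). Under the error bound (A), the Kurdyka–Łojasiewicz inequality (B) and the parameter condition (7) below, **stability is equivalent to local minimality**. Thus strict complementarity is removed, second-order sufficiency is replaced by a condition that is also necessary, and linear independence is weakened to an error bound. Under the assumptions of [13], the original rate $\kappa=1/\tau$ satisfies (7) for large $\tau$. In degenerate problems a larger rate can be necessary. We know of no earlier characterization of this kind for a primal–dual flow.

Our Lyapunov function adds two known terms to the augmented Lagrangian. One is the squared gradient of the Lagrangian, due to Di Pillo and Grippo [9]. The other is the squared speed, a Krasovskii function as in [10]. Combining such functions with Łojasiewicz's length argument is standard for nonconvex Lagrangian methods [7]. The new steps are a bound on the multiplier velocity that needs no rank condition (Lemma 2.2) and a correspondence between the minimizers of the Lyapunov function and those of (1) (Lemma 2.5).

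Section 2 contains the stability theorem and its discrete version. Section 3 proves convergence from every feasible starting point under stronger assumptions. Section 4 shows by examples why the hypotheses are needed.

## 2. Differential systems based on first-order derivatives

Let $\Omega$ be the feasible set, $E=\{1,\dots,q\}$, and $I(x)=\{i>q:g_i(x)=0\}$. Write

$$L(x,\lambda)=f(x)+\langle\lambda,G(x)\rangle,\qquad A(x)=G'(x),\qquad H(x,\lambda)=\nabla^2_{xx}L(x,\lambda).$$

Let $\Pi$ be the projection onto $K^\circ=\mathbb R^q\times\mathbb R_+^{p-q}$. A pair $(x,\mu)$ is *complementary* if $x\in\Omega$, $\mu\in K^\circ$ and $\langle\mu,G(x)\rangle=0$. Equivalently, $\mu=\Pi(\mu+\tau G(x))$. For an index set $J\supset E$, put

$$K_J=\{y\in K:y_J=0\},\qquad \Omega_J=G^{-1}(K_J),\qquad \Delta_J(x)=\operatorname{dist}(G(x),K_J).$$

Fix a KKT pair $z^*=(x^*,\lambda^*)$. Set $f^*=f(x^*)$, $H^*=H(x^*,\lambda^*)$ and $J^*=E\cup\{i>q:\lambda_i^*>0\}$. Let $A^*$ consist of the rows of $A(x^*)$ indexed by $J^*$. Our assumptions are the following.

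**(A)** There are $\sigma>0$ and a closed ball $X$ centered at $x^*$ such that $\operatorname{dist}(x,\Omega_J)\le\sigma\Delta_J(x)$ whenever $x\in X$ and $J^*\subset J\subset E\cup I(x^*)$.

**(B)** There is a continuous concave function $\varphi$ on an interval $[0,s_0)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,s_0)$, such that

$$\varphi'(|f(x)-f^*|)\,|\nabla_xL(x,\mu)|\ge1\tag{4}$$

for all complementary pairs $(x,\mu)$ near $z^*$ with $0<|f(x)-f^*|<s_0$.

We say that (B) has *exponent* $\theta\in[1/2,1)$ if $\varphi(s)=cs^{1-\theta}$. The *relaxed constant rank condition* at $x^*$ means that $\{\nabla g_i(x)\}_{i\in J}$ has constant rank near $x^*$ for each $J$ with $E\subset J\subset E\cup I(x^*)$.

**Lemma 2.1.**

(I) *The relaxed constant rank condition implies (A). In particular, (A) holds under linear independence and when $G$ is affine.*

(II) *If $f$ and $G$ are analytic or semialgebraic near $x^*$, then (B) holds with some exponent.*

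(III) *If $H^*$ is positive definite on $\ker A^*$, then (B) holds with exponent $1/2$.*

*Proof.* (I) The relaxed constant rank condition implies a local linear error bound for a constraint system [14, 3]. It is inherited by the system defining each $\Omega_J$.

(II) If $(x,\mu)$ is complementary, then $L(\cdot,\mu)\le f$ on $\Omega$, with equality at $x$. Hence $\nabla_xL(x,\mu)$ is a Fréchet subgradient of $f$ plus the indicator of $\Omega$. By [5, Theorem 3.1], a subanalytic function $h$ that is continuous on its closed domain satisfies $|h(x)-h(x^*)|^\theta\le C\operatorname{dist}(0,\partial h(x))$ near a critical point $x^*$, for some $\theta<1$. We may increase $\theta$ to at least $1/2$.

(III) Let $(x,\mu)$ be complementary and close to $z^*$, and put $d=x-x^*$. Then $G_{J^*}(x)=0$, so $A^*d=o(|d|)$ and $d^\top H^*d\ge c|d|^2$. Also $\langle\mu-\lambda^*,G(x)-G(x^*)\rangle=0$, because each summand vanishes. Therefore

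$$\langle\nabla_xL(x,\mu),d\rangle=d^\top H^*d+o(|d|^2)\ge \tfrac c2|d|^2 .$$

It follows that $|f(x)-f^*|=|L(x,\lambda^*)-f^*|\le C|d|^2\le C'|\nabla_xL(x,\mu)|^2$. ∎

### 2.1. Properties of the approximate augmented Lagrangian

Write $z=(x,\lambda)$ and $\zeta=(z,\varepsilon)$ with $\varepsilon\ge0$. Differentiating (2) turns (3) into

$$\dot\zeta=\Phi(\zeta):=\big(-\nabla_xL(x,\mu^\varepsilon),\ \kappa(\mu^\varepsilon-\lambda),\ -\gamma\varepsilon\big).$$

Here $\mu^\varepsilon_i=u_i$ for $i\le q$, and $\mu_i^\varepsilon=\psi(u_i,\varepsilon)$ for $i>q$, where

$$\psi(s,\varepsilon)=\frac{(s+\sqrt{s^2+\varepsilon^2})^2}{4\sqrt{s^2+\varepsilon^2}}=s_++\frac{(\sqrt{s^2+\varepsilon^2}-|s|)^2}{4\sqrt{s^2+\varepsilon^2}},\qquad\psi(0,0)=0 .$$

The function $\psi$ is positively homogeneous and smooth away from the origin, so it is Lipschitz. Hence $\Phi$ is locally Lipschitz. For $\varepsilon>0$ we have $0<\psi(s,\varepsilon)-s_+\le\varepsilon/4$, so at a KKT pair $\dot\lambda_i>0$ for every $i>q$. The equilibria of (3) are exactly the points $(z,0)$ with $z$ a KKT pair.

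To each $z$ we attach

$$\mu=\Pi(u),\qquad r=\mu-\lambda,\qquad v=-\nabla_xL(x,\mu),\qquad w=-\nabla_xL(x,\lambda)=v+A^\top r,$$

where $A=A(x)$. For $\varepsilon=0$ the system is $\dot z=(v,\kappa r)$.

Let $J=E\cup\{i>q:u_i>0\}$, let $D$ be the coordinate projection onto $J$, and put $\tilde r=r-Dr$. For $i\in J$ we have $r_i=\tau g_i(x)$. For $i\notin J$ we have $\mu_i=0$ and $\tau g_i(x)\le r_i$. Consequently

$$\Delta_J(x)\le|r|/\tau .\tag{5}$$

Let $Y$ be the closed unit ball about $\lambda^*$. Choose $a,\ell,b$ so that $\|A\|\le a$ on $X$, $A$ is $\ell$-Lipschitz on $X$, and $\|H\|\le b$ on $X\times Y$. Put

$$m=8\max\{\sigma,\,1+a\sigma\}^2 .$$

These constants do not depend on $\tau$ or $\kappa$. Our Lyapunov function is

$$V(z)=L_0(x,\lambda,\tau)+\frac m\kappa\Big(|v|^2+\frac\kappa\tau|r|^2\Big)+\frac{2m}\tau|w|^2 .\tag{6}$$

Let $-\rho_\tau$ be the least eigenvalue of $H^*+\tau A^{*\top}A^*$. We call $(\tau,\kappa)$ *admissible* if, for some $\rho>\rho_\tau$,

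$$\tau\ge b+\kappa,\qquad \rho+\frac{2(b+\kappa)^2}{\tau}\le\frac\kappa{4m}.\tag{7}$$

Since $\rho_\tau\le b$, **every $\kappa>4mb$ is admissible for all sufficiently large $\tau$.**

Fix $\tau,\kappa,\rho$ satisfying (7). We call $z$ *regular* if:

- $x\in X$ and $\lambda,\mu\in Y$;
- $\ell\sigma^2|r|\le\tau$, and there is $\hat x\in\Omega_J\cap X$ with $|x-\hat x|\le\sigma|r|/\tau$;
- all eigenvalues of $M:=H(x,\mu)+\tau A^\top DA$ are at least $-\rho$.

Under (A), every $z$ near $z^*$ is regular. Indeed, there $J^*\subset J\subset E\cup I(x^*)$, so (5) and (A) provide $\hat x$. The bound on $M$ follows from $J\supset J^*$, $\rho>\rho_\tau$ and continuity. Moreover, $(\hat x,\mu)\to z^*$ as $z\to z^*$.

Lemmas 2.2–2.4 use only (7), regularity and the bounds defining $a,\ell,b$. In them, $c$ and $C$ denote positive constants depending on $p,a,b,\ell,\sigma,\tau,\kappa,\gamma$. Put $R=|v|+|r|$.

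**Lemma 2.2.** *At a regular point, $(\hat x,\mu)$ is complementary, $|\nabla_xL(\hat x,\mu)|\le CR$, and*

$$|r|^2\le m\big(|A^\top r|^2+|\tilde r|^2\big),\tag{8}$$

$$f(\hat x)+\frac m{2\kappa}|v|^2+\frac m{2\tau}|r|^2\le V(z)\le f(\hat x)+CR^2 .\tag{9}$$

*Proof.* The pair is complementary because $\mu$ is supported in $J$ and $\hat x\in\Omega_J$. Also $|\nabla_xL(\hat x,\mu)|\le|v|+b\sigma|r|/\tau$.

Since $G_J(\hat x)=0$, Taylor's formula gives

$$|Dr|^2=\tau\langle Dr,G(x)-G(\hat x)\rangle\le\tau|A^\top Dr|\,|x-\hat x|+\frac{\tau\ell}2|r|\,|x-\hat x|^2\le\sigma|r|\big(|A^\top r|+a|\tilde r|\big)+\frac12|r|^2 .$$

Adding $|\tilde r|^2\le|r||\tilde r|$ yields $|r|\le2\sigma|A^\top r|+2(1+a\sigma)|\tilde r|$, which implies (8).

From $\langle\mu,u\rangle=|\mu|^2$ we get $L_0=L(x,\mu)-|r|^2/(2\tau)$. Since $L(\hat x,\mu)=f(\hat x)$ and $\tau\ge b+\kappa$,

$$|L(x,\mu)-f(\hat x)|\le\frac\sigma\tau|v||r|+\frac{b\sigma^2}{2\tau^2}|r|^2\le\frac{\sigma^2}{2\kappa}|v|^2+\frac{1+\sigma^2}{2\tau}|r|^2 .$$

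Now (9) follows from $m\ge8\max\{1,\sigma^2\}$ and $|w|\le|v|+a|r|$. ∎

### 2.2. Stability of the differential system

To treat (3) and its Euler scheme together, we allow a relative error. A *$\delta$-trajectory* is a locally Lipschitz curve $\zeta(t)$ such that $z(t)$ is regular for all $t$ and

$$|\dot\zeta-\Phi(\zeta)|\le\delta|\Phi(\zeta)|\quad\text{for almost all }t.$$

**Lemma 2.3.** *There are $c_0>0$ and $\delta\in(0,1)$ such that $\mathcal V(\zeta)=V(z)+c_0\varepsilon^2$ satisfies $\dot{\mathcal V}\le-c|\Phi(\zeta)|^2$ almost everywhere along every $\delta$-trajectory.*

*Proof.* Almost everywhere on the set where $u_i(t)=0$, both $\dot u_i$ and $\dot\mu_i$ vanish. Hence, almost everywhere,

$$\begin{aligned}
\dot\mu&=D(\dot\lambda+\tau A\dot x),&\dot L_0&=-\langle v,\dot x\rangle+\langle r,\dot\lambda\rangle/\tau,\\
\dot v&=-H(x,\mu)\dot x-A^\top\dot\mu,&\dot w&=-H(x,\lambda)\dot x-A^\top\dot\lambda .
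\end{aligned}$$

These expressions are linear in $\dot z$. Write $\dot z=(v,\kappa r)+e$. The contribution of $e$ to $\dot V$ is at most $CR|e|$.

We now compute the contribution of $(v,\kappa r)$. For this part,

$$\dot L_0=-|v|^2+\frac\kappa\tau|r|^2,\qquad \dot r=\tau DAv-\kappa\tilde r,\qquad\dot v=-Mv-\kappa A^\top Dr .$$

The terms $\pm\kappa\langle Dr,Av\rangle$ cancel in

$$\frac12\frac d{dt}\Big(|v|^2+\frac\kappa\tau|r|^2\Big)=-v^\top Mv-\frac{\kappa^2}\tau|\tilde r|^2\le\rho|v|^2-\frac{\kappa^2}\tau|\tilde r|^2 .$$

Using $w=v+A^\top r$ and $b\le(b+\kappa)^2/(4\kappa)$, we also have

$$\frac12\frac d{dt}|w|^2\le b|v|^2+(b+\kappa)|v||A^\top r|-\kappa|A^\top r|^2\le\frac{(b+\kappa)^2}\kappa|v|^2-\frac\kappa2|A^\top r|^2 .$$

By (6), the contribution of $(v,\kappa r)$ to $\dot V$ is therefore at most

$$-\Big[1-\frac{2m}\kappa\Big(\rho+\frac{2(b+\kappa)^2}\tau\Big)\Big]|v|^2+\frac\kappa\tau\Big[|r|^2-2m\big(|A^\top r|^2+|\tilde r|^2\big)\Big].$$

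By (7) and (8), this is at most $-\frac12|v|^2-\frac\kappa\tau|r|^2$. Young's inequality now gives

$$\dot V\le-cR^2+C|e|^2 .\tag{10}$$

Since $|\mu^\varepsilon-\mu|\le\sqrt p\,\varepsilon/4$, we have

$$c(R+\varepsilon)\le|\Phi|\le C(R+\varepsilon),\qquad |e|\le C\varepsilon+\delta|\Phi| .$$

Also $\frac d{dt}\varepsilon^2\le-\gamma\varepsilon^2+\delta^2|\Phi|^2/\gamma$. The lemma follows on choosing first $c_0$ large and then $\delta$ small. ∎

Fix these $c_0$ and $\delta$, and put $\tilde\varphi(s)=\sqrt s+\varphi(s/2)$.

**Lemma 2.4.** *Let $\zeta$ be a $\delta$-trajectory on $[0,T)$, $T\le\infty$, and suppose that $\xi(t):=\mathcal V(\zeta(t))-f_0\in[0,s_0)$ for a constant $f_0$. Suppose that (4), with $f_0$ in place of $f^*$, holds at the associated pairs $(\hat x,\mu)$ whenever $f(\hat x)>f_0$. Then*

$$\tilde\varphi'(\xi)|\Phi(\zeta)|\ge c\quad\text{when }\xi>0,\qquad\int_t^T|\dot\zeta|\le C\tilde\varphi(\xi(t)).\tag{11}$$

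*Proof.* By Lemma 2.2, there is a constant $C_1$ such that

$$0\le\mathcal V-f(\hat x)\le C_1|\Phi|^2,\qquad|\nabla_xL(\hat x,\mu)|\le C_1|\Phi| .$$

If $0<\xi\le2C_1|\Phi|^2$, then $|\Phi|/\sqrt\xi\ge c$. If $\xi>2C_1|\Phi|^2$, then $\xi/2\le f(\hat x)-f_0\le\xi$, and concavity together with (4) gives $C_1\varphi'(\xi/2)|\Phi|\ge1$. This proves the first inequality.

By Lemma 2.3, $-\frac d{dt}\tilde\varphi(\xi)\ge c|\Phi|\ge c|\dot\zeta|/2$ while $\xi>0$. If $\xi$ reaches zero, it stays zero, so $\Phi$ and $\dot\zeta$ vanish from then on. Integration gives the second inequality. ∎

The next lemma relates $V$ to problem (1).

**Lemma 2.5.** *Assume (A), and let $(\tau,\kappa)$ be admissible.*

(I) *$z^*$ is a local minimizer of $V$ if and only if $x^*$ is a local minimizer of (1).*

(II) *If $x^*$ is a local minimizer that is not strict, there are KKT pairs $(x_k,\mu_k)\to z^*$ with $x_k\ne x^*$.*

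*Proof.* We have $V(z^*)=f^*$, so the "if" part of (I) follows from (9). For the rest we use two observations.

*Reduction to a face.* Let $x\in\Omega$ be near $x^*$, and let $\tilde x$ be a nearest point of $\Omega_{J^*}$. By (A), $|x-\tilde x|\le\sigma|G_{J^*}(x)|$. By the definition of $J^*$, $-\langle\lambda^*,G(x)\rangle\ge c|G_{J^*}(x)|$. The gradient of $L(\cdot,\lambda^*)$ is small near $x^*$, and $L(\cdot,\lambda^*)=f$ on $\Omega_{J^*}$. Hence

$$f(x)=L(x,\lambda^*)-\langle\lambda^*,G(x)\rangle\ge f(\tilde x)+\tfrac c2|G_{J^*}(x)| .\tag{12}$$

*Small multipliers.* Let $x_k'\to x^*$ be local minimizers on $\Omega_{J^*}$ of $C^1$ functions $\chi_k$, with $\nabla\chi_k(x_k')\to0$. Near $x_k'$, the function $\chi_k$ has Lipschitz constant $l_k=|\nabla\chi_k(x_k')|+1/k$. By (A), $x_k'$ is an unconstrained local minimizer of $\chi_k+\sigma l_k\Delta_{J^*}$. The chain rule for the convex function $\operatorname{dist}(\cdot,K_{J^*})$ gives $\nu_k$, normal to $K_{J^*}$ at $G(x_k')$, such that

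$$\nabla\chi_k(x_k')+A(x_k')^\top\nu_k=0,\qquad|\nu_k|\le\sigma l_k\to0 .\tag{13}$$

For large $k$, the pair $(x_k',\lambda^*+\nu_k)$ is complementary, because $\lambda_i^*>0$ on $J^*\setminus E$.

To finish (I), suppose that $x^*$ is not a local minimizer. By (12), there are $x_k\in\Omega_{J^*}$ with $x_k\to x^*$ and $f(x_k)<f^*$. On $\Omega_{J^*}$ we have $f=L(\cdot,\lambda^*)+\frac\tau2|G_{J^*}|^2$. Since $\rho>\rho_\tau$, Taylor's formula gives a closed ball $B$ about $x^*$ such that

$$f(x)\ge f^*-\tfrac\rho2|x-x^*|^2\qquad(x\in\Omega_{J^*}\cap B).$$

In particular $\rho>0$. Put $\beta=2m/\kappa+4m/\tau$. By (7), $\rho\le\kappa/(4m)$ and $\kappa/\tau\le1/(8m)$, so $\beta\rho<1$.

Let $x_k'$ minimize $\chi_k=L(\cdot,\lambda^*)+|\cdot-x_k|^2/(2\beta)$ on $\Omega_{J^*}\cap B$. Then $\chi_k(x_k')\le f(x_k)<f^*$, which gives $|x_k'-x_k|\le\sqrt{\beta\rho}\,|x_k'-x^*|$. Hence $x_k'\to x^*$, and (13) applies. At $z_k=(x_k',\lambda^*+\nu_k)\to z^*$ we have $r=0$ and $v=w=(x_k'-x_k)/\beta$. Therefore

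$$V(z_k)=f(x_k')+\tfrac\beta2|v|^2=\chi_k(x_k')<f^* .$$

For (II), take feasible points $x_k\to x^*$ with $x_k\ne x^*$ and $f(x_k)=f^*$. By (12), they lie in $\Omega_{J^*}$ for large $k$, and they locally minimize $L(\cdot,\lambda^*)$ there. Apply (13) with $\chi_k=L(\cdot,\lambda^*)$ and $x_k'=x_k$. ∎

We can now prove the main result. Put $\zeta^*=(z^*,0)$. Balls and open sets are taken relative to the half-space $\varepsilon\ge0$.

**Theorem 2.6.** *Assume (A) and (B), let $(\tau,\kappa)$ be admissible, and let $\gamma>0$. There is a closed ball $U$ about $\zeta^*$ such that the following hold for system (3).*

(I) *Every trajectory that stays in $U$ has finite length. Its limit is $\bar\zeta=(\bar x,\bar\lambda,0)$, where $(\bar x,\bar\lambda)$ is a KKT pair and $f(\bar x)=f^*$. If (B) has exponent $\theta$, then*

$$|\zeta(t)-\bar\zeta|=\begin{cases}O(e^{-ct})\ \text{ for some }c>0,&\theta=1/2,\\ O\big(t^{-(1-\theta)/(2\theta-1)}\big),&\theta>1/2.\end{cases}$$

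(II) *$\zeta^*$ is Lyapunov stable if and only if $x^*$ is a local minimizer of (1). In that case each limit $\bar x$ in (I) is a local minimizer, and $\bar x=x^*$ if $x^*$ is strict. Otherwise there is an open set, with $\zeta^*$ in its closure, from which every trajectory leaves $U$.*

(III) *$\zeta^*$ is asymptotically stable if and only if $x^*$ is a strict local minimizer and $\lambda^*$ is its only multiplier.*

*Proof.* Choose $U$ so small that, throughout $U$:

- $z$ is regular and $\mathcal V<f^*+s_0$;
- the pairs $z$ and $(\hat x,\mu)$ lie in the neighborhood of (B);
- $|f(x)-f^*|<s_0$.

By (4), every equilibrium in $U$ then satisfies $\mathcal V=f(x)=f^*$.

(I) If a trajectory stays in $U$, Lemma 2.3 gives $\int_0^\infty|\Phi|^2<\infty$. So some cluster point is an equilibrium, and

$$\mathcal V(\zeta(t))\downarrow f^* .\tag{14}$$

By Lemma 2.4 with $f_0=f^*$, the length is finite, and the trajectory converges to that equilibrium. If (B) has exponent $\theta$, then (11) and Lemma 2.3 give

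$$\dot\xi\le-c\,\xi^{2\theta},\qquad|\zeta(t)-\bar\zeta|\le C\xi(t)^{1-\theta}.$$

The rates follow by integration.

(II) Let $x^*$ be a local minimizer. By Lemma 2.5, we may shrink $U$ so that $\mathcal V\ge f^*$ on $U$. Until a trajectory leaves $U$, Lemma 2.4 gives

$$|\zeta(t)-\zeta^*|\le|\zeta(0)-\zeta^*|+C\tilde\varphi\big(\mathcal V(\zeta(0))-f^*\big).$$

The right side tends to zero as $\zeta(0)\to\zeta^*$. So nearby trajectories never leave $U$, and $\zeta^*$ is stable. For small $U$, the assertions about $\bar x$ follow from its feasibility and from $f(\bar x)=f^*$.

If $x^*$ is not a local minimizer, Lemma 2.5 shows that $\zeta^*$ lies in the closure of the open set $\{\zeta\in\operatorname{int}U:\mathcal V(\zeta)<f^*\}$. By (14), no trajectory starting there stays in $U$.

(III) Sufficiency follows from (I) and (II). Conversely, an asymptotically stable equilibrium is stable and isolated. By (II) and Lemma 2.5(II), $x^*$ is a strict local minimizer. Its set of multipliers is convex and has $\lambda^*$ as an isolated point, so it equals $\{\lambda^*\}$. ∎

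**Remark 2.7 (the original rate).** Suppose that $H^*$ is positive definite on $\ker A^*$. By Finsler's lemma, $\rho_\tau\le-c<0$ for large $\tau$, so $\kappa=1/\tau$ is admissible for all large $\tau$. Together with Lemma 2.1, this shows that Theorem 2.6 contains [13, Theorem 2.3] in its form with vanishing $\varepsilon$, with an exponential rate.

In the degenerate case one can keep the original rate by rescaling the objective. Apply (3) with $\kappa=1/\tau$ to the objective $\omega f$, $\omega>0$. The substitution $(\lambda,\varepsilon,t)=(\omega\lambda',\omega\varepsilon',t'/\omega)$ gives (3) for $f$, with penalty $\tau/\omega$ and rate $1/(\omega\tau)$. This pair is admissible when $\tau^2>8m$ and $\omega$ is small.

For constant $\varepsilon$, trajectories approach $z^*$ up to an error that vanishes with $\varepsilon$.

**Corollary 2.8.** *Assume (A) and (B), let $(\tau,\kappa)$ be admissible, and let $x^*$ be a strict local minimizer with a unique multiplier. There is a neighborhood $W$ of $z^*$ with the following property. For every $\eta>0$ and every sufficiently small constant $\varepsilon$, all solutions of (3) with $\gamma=0$ and $z(0)\in W$ satisfy $\limsup_{t\to\infty}|z(t)-z^*|\le\eta$.*

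*Proof.* Take a small closed ball $B$ about $z^*$. By (4), it contains no other KKT pair. So $R>0$ on $B\setminus\{z^*\}$, and $V>f^*$ there by (9). Let $W=\{z\in B:V(z)<\min_{\partial B}V\}$.

Choose $\alpha$ with $f^*<\alpha<\min_{\partial B}V$ such that $\{z\in B:V(z)\le\alpha\}$ lies within distance $\eta$ of $z^*$. By (10), $\dot V\le-cR^2+C\varepsilon^2$. For small $\varepsilon$, the right side is bounded above by a negative constant on $\{z\in B:V(z)\ge\alpha\}$. Hence the solution stays in $W$, and eventually $V\le\alpha$. ∎

### 2.3. Euler discrete schemes

The Euler scheme for (3) is

$$\zeta_{k+1}=\zeta_k+h_k\Phi(\zeta_k),\qquad 0<h_k\le\bar h,\qquad\sum_kh_k=\infty .\tag{15}$$

Put $t_k=h_0+\dots+h_{k-1}$.

**Theorem 2.9.** *Under the assumptions of Theorem 2.6, there is $\bar h>0$ such that (I)–(III) hold for every scheme (15), with $t_k$ in place of $t$. In particular, for a constant step and exponent $1/2$, the convergence in (I) is R-linear.*

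*Proof.* Let $\Lambda$ be a Lipschitz constant of $\Phi$ on $U$. Choose $\bar h\le1/\gamma$ with $\Lambda\bar h\le\delta/(1+\delta)$. Then $\varepsilon_k\ge0$ for all $k$. Let $\zeta(t)$ be the polygon with $\zeta(t_k)=\zeta_k$. As long as it stays in $U$, we have for $t_k<t<t_{k+1}$

$$|\dot\zeta-\Phi(\zeta(t))|=|\Phi(\zeta_k)-\Phi(\zeta(t))|\le\Lambda\bar h|\Phi(\zeta_k)|\le\Lambda\bar h\big(|\dot\zeta-\Phi(\zeta(t))|+|\Phi(\zeta(t))|\big).$$

So the polygon is a $\delta$-trajectory. Since $U$ is convex, the polygon stays in $U$ exactly when the iterates do. The fixed points of (15) are the equilibria of (3). The proof of Theorem 2.6 uses no other property of trajectories. ∎

## 3. Convergence from feasible initial points

Under stronger assumptions, the same estimates hold along the whole trajectory from any feasible point. Zhu and Li [21] used feasible initialization and a large penalty in a similar way, for a smoothed prox-linear method with truncated multipliers. Here neither proximal terms nor truncation are needed.

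**Theorem 3.1.** *Let $\Omega$ be nonempty and compact, and let $f,G$ be analytic, or $C^2$ and semialgebraic. Assume one of the following:*

(a) *$G$ is affine;*

(b) *the Mangasarian–Fromovitz and relaxed constant rank conditions hold at every point of $\Omega$.*

*Take $\kappa$ sufficiently large, then $\tau$ sufficiently large, and any $\gamma>0$. There are $\bar\varepsilon,\bar h>0$ such that every solution of (3) or (15) starting at $(x_0,0,\varepsilon_0)$, with $x_0\in\Omega$ and $\varepsilon_0\le\bar\varepsilon$, has finite length, and its $(x,\lambda)$-part converges to a KKT pair.*

*Proof.* Let $X$ now be a closed ball containing $\Omega$ in its interior. There are $\sigma,c_1,\eta>0$ such that, whenever $x\in X$, $J\supset E$ and $\Delta_J(x)\le\eta$:

- $\operatorname{dist}(x,\Omega_J)\le\sigma\Delta_J(x)$;
- in case (b), $|\nu|\le c_1|A(x)^\top\nu|$ for all $\nu\in K^\circ$ supported in $J$.

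Otherwise a sequence of violations with a fixed $J$ would converge to a point of $\Omega_J$. At that point the error bound of Lemma 2.1(I) or the Mangasarian–Fromovitz condition would fail. Decrease $\eta$ so that $\ell\sigma^2\eta\le1$ and $\sigma\eta<\operatorname{dist}(\Omega,\partial X)$.

Let $Y=\mathbb R^p$ in case (a), and let $Y$ be the closed ball of radius $\kappa^{3/4}$ about $0$ in case (b). In both cases we can take $b=O(\kappa^{3/4})$, while $m$ does not depend on $\kappa$. So (7) holds with $\rho=b$ for large $\kappa$ and then large $\tau$. By (5), every point of

$$\mathcal R=\{z:\ x\in X,\ \lambda,\mu\in Y,\ |r|\le\eta\tau\}$$

is regular. The field $\Phi$ has a uniform local Lipschitz constant on $\mathcal R\times[0,1]$; in case (a) this is because $A$ is constant. For small $\bar h$, the solution or the Euler polygon is therefore a $\delta$-trajectory while $z(t)\in\mathcal R$.

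Initially $\mu=r=0$ and $v=w=-\nabla f(x_0)$. Thus $\mathcal V\le\max_\Omega f+2$ for large $\kappa$ and small $\bar\varepsilon$. Put $C_0=\max_\Omega f-\min_\Omega f+2$. While $z(t)\in\mathcal R$, Lemma 2.3 and (9) give

$$|v|^2\le\kappa C_0,\qquad|r|^2\le\tau C_0 .$$

For large $\tau$ this yields $|r|<\eta\tau$, and $x$ stays in the interior of $X$. In case (b), for large $\kappa$,

$$|\mu|\le c_1\big(\max_X|\nabla f|+\sqrt{\kappa C_0}\big)\le\kappa^{3/4}/3 .$$

The multiplier $\lambda$ is a convex combination of $0$ and earlier values of $\mu^\varepsilon$; for (15) we require $\kappa\bar h\le1$. Hence $|\lambda|\le\kappa^{3/4}/2$. The curve therefore never reaches the boundary of $\mathcal R$, and $\mathcal V$ decreases to a limit $f_0\ge\min_\Omega f$.

A lower semicontinuous function definable in an o-minimal structure satisfies the Kurdyka–Łojasiewicz inequality at each level, uniformly on bounded sets [6, Theorem 14]. The function $\varphi$ there is definable and can be taken concave near zero. Applied to $f$ plus the indicator of $\Omega$, this gives (4) at level $f_0$ for all complementary pairs. Lemma 2.4 then applies for large $t$ and gives finite length. The limit is an equilibrium because $\int_0^\infty|\Phi|^2<\infty$. ∎

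## 4. Examples

**Example 4.1 (all three Jacobian uniqueness conditions fail).** Consider

$$\min\ x_3^2-x_1x_2+x_3^4\quad\text{s.t. }\pm x_1-x_3\le0,\quad\pm x_2-x_3\le0 .$$

On the feasible set $f\ge x_3^4$, so the origin is a strict minimizer. Four constraints are active in $\mathbb R^3$, the only multiplier is zero, and $f(t,t,t)=t^4$. By Lemma 2.1 and Theorem 2.6, the origin is asymptotically stable for all admissible parameters.

It is not a local saddle point of the augmented Lagrangian for any $\tau$. Indeed, at $x=t(1+1/\tau,1+1/\tau,1)$ with small $t>0$,

$$L_0(x,0,\tau)=t^4-(\tau^{-1}+\tau^{-2})t^2<0 .$$

**Example 4.2 (a condition on $\kappa$ is needed).** Consider $\min x_1^4+2x_1x_2$ subject to $x_2=0$. The origin is a strict minimizer, and (A) and (B) hold. The linearization in $z$ has characteristic polynomial

$$s(s^2+\tau s+\kappa\tau-4),$$

which has a positive root when $\kappa\tau<4$. With the rate $\kappa=1/\tau$ of [13], the minimizer is therefore unstable for every $\tau$.

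**Example 4.3 (the Mangasarian–Fromovitz condition cannot replace (A)).** Consider

$$\min\ x_2-x_1^2/2\quad\text{s.t. }x_1^2-x_2\le0,\quad-x_2\le0 .$$

The origin is a strict minimizer, the Mangasarian–Fromovitz condition holds, and $\lambda^*=(1/4,3/4)$ is a multiplier. For $\varepsilon=0$ we have $\dot x_1=(1-2\mu_1)x_1$. Near $z^*$ we have $\mu_1\le3/8$, so $|x_1|$ grows at least like $e^{t/4}$. This pair is unstable for all $\tau$ and $\kappa$.

**Example 4.4 (assumption (B) and the rates).** Without constraints, (3) is the gradient flow of $f$. For $C^\infty$ functions, local minimality is neither necessary nor sufficient for its stability [1], so (B) cannot be omitted. For $f(x)=x^{2k}$ with $k\ge2$, the exponent is $\theta=1-1/(2k)$, and nonzero solutions decay exactly like $t^{-1/(2k-2)}$. This is the rate in Theorem 2.6.

## 5. Conclusion

Under an error bound on the faces of the feasible set and the Kurdyka–Łojasiewicz inequality, and for admissible parameters, the stable equilibria of system (3) are exactly the KKT pairs of local minimizers. The same holds for its Euler scheme with small steps. The constants in (7) are not claimed to be optimal. We have not treated the Newton-type system of [13], whose matrix can be singular at the degenerate solutions considered here.
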